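# Locally Private Adversarial Markov Decision Processes: Optimal Regret in States, Actions and Privacy Budget

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study episodic adversarial Markov decision processes (MDPs) with unknown transitions and bandit feedback, when each user's report must satisfy $\varepsilon$-local differential privacy (LDP). With $X$ states, $A$ actions, horizon $H$ and $K$ episodes, the existing regret bound grows as $X^4A\sqrt K/\varepsilon$. Even for stochastic losses, existing bounds are quadratic in $X$. We give a polynomial-time, model-free algorithm with regret

$$\widetilde{\mathcal O}\Big(H^9\big(\sqrt{XAK}+\sigma_\varepsilon X\sqrt{AK}\big)\Big),\qquad \sigma_\varepsilon=\frac{e^{\varepsilon/2}}{e^\varepsilon-1}.$$

The bound holds with high probability against an adaptive adversary and has no burn-in term. It matches the lower bound in $X$, $A$, $K$ and $\varepsilon$ for every $\varepsilon>0$. This determines the minimax regret of sequentially interactive protocols up to logarithms and a power of $H$. When $\varepsilon\le\ln2$, each user sends one bit.

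## 1 INTRODUCTION

A recommendation service or treatment program that uses reinforcement learning (RL) obtains its data from people, typically one episode per person. *Local differential privacy* [Duchi et al., 2013] protects them without a trusted server, because each user randomizes her report before sending it. Garcelon et al. [2021] introduced this constraint to regret minimization in RL.

Users' preferences need not follow a fixed distribution. For this reason, Bai et al. [2024] initiated the study of private adversarial MDPs, where transitions are fixed and unknown while losses change arbitrarily. Under LDP and bandit feedback, their privacy cost is $\widetilde{\mathcal O}(H^2X^4A\sqrt K/\varepsilon)$. They identify the dependence on $X$ as the main gap to the lower bound, and attribute it to the bias of upper occupancy bounds. For $\varepsilon\le1$, the lower bound has since been raised to $\Omega(HX\sqrt{AK}/\varepsilon)$ [Richard, 2026]. It has remained open whether this dependence on $X$ and $A$ is attainable, and whether adversarial losses make privacy more expensive.

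The obstacle is importance weighting. A report gives a noisy estimate of a loss *multiplied by* the probability of reaching it. Dividing by that probability requires estimating it for a constantly changing policy. Moreover, privacy noise does not shrink at rarely visited states, so a short initial exploration phase cannot make all relevant estimates accurate.

Our algorithm never divides by a visitation probability. The contributions are the following.

1. We show that small regret on every time interval can replace this division, provided that visitation probabilities are monotone on a few long stretches of time. Interval regret also makes the cumulative disadvantage of each action nearly monotone.
2. We construct an exploration policy, the *scout*, that supplies such probabilities without a transition model. It avoids actions that have proved costly, and its total movement is controlled by its own value. The resulting algorithm, "Private-Scout", works with any unbiased Privatizer that has suitable moments (Theorem 3.1).
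3. With local hashing as the Privatizer, we obtain the optimal dependence on $X,A,K$ and $\varepsilon$ at every privacy level (Theorem 4.2). Up to logarithms and powers of $H$, adversarial losses with bandit feedback are no harder under LDP than one fixed, known loss function.

Table 1 compares the bounds. Complete proofs are in the appendix.

| Source | Losses | Feedback | Regret |
|---|---|---|---|
| Bai et al. [2024] | adversarial | full | $H^2X^2A\sqrt K/\varepsilon$ |
| Bai et al. [2024] | adversarial | bandit | $H^2X^4A\sqrt K/\varepsilon$ |
| Richard [2026] | stochastic | bandit | $H^2X^2\sqrt{AK}/\varepsilon$ |
| **Theorem 4.2** | adversarial | bandit | $H^9X\sqrt{AK}/\varepsilon$ |
| Lower bound (Richard [2026]; Proposition 4.3) | fixed | either | $HX\sqrt{AK}/\varepsilon$ |

Table 1: Regret under $\varepsilon$-LDP for $\varepsilon\le1$, omitting logarithms. The earlier upper bounds use Markov policies and a randomizer that does not adapt to past reports. Ours uses adaptive queries and policies with one switch per episode (Section 4.3).

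### 1.1 RELATED WORK

Locally private RL with stochastic losses was studied by Garcelon et al. [2021], Qiao and Wang [2023] and Richard [2026], all through noisy transition counts. Richard also settles the case $H=1$. As in his algorithm, each of our users reports on one random step, at which the action for every state is drawn publicly. Pasteris et al. [2026] treat LDP in adversarial extensive-form games, where each information set has a unique history.

Without privacy, Jin et al. [2020] proved regret $\widetilde{\mathcal O}(HX\sqrt{AK})$ for adversarial MDPs with bandit feedback. The dependence on $X$ was recently reduced to $\sqrt X$ by Kulkarni et al. [2026], Li and Tsuchiya [2026], Zhang [2026] and, with a model-free method, Levy et al. [2026]. These algorithms read raw trajectories. Like the first two, we use trajectory likelihood ratios in which the transitions cancel.

Several other ingredients have precedents. Running one learner per state goes back to Even-Dar et al. [2009], and propagating exploration bonuses follows Luo et al. [2021]. Our per-state learner combines the Prod update with individual rates [Gaillard et al., 2014] and the restarts used for interval regret [Daniely et al., 2015]. Our increasing bonuses resemble the increasing learning rates of Lee et al. [2020]. Keeping a flow stable under monotone changes is a theme of decremental graph algorithms [Bernstein et al., 2020, Jambulapati et al., 2022].

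## 2 PRELIMINARY

### 2.1 ADVERSARIAL MDPS

The $X$ states form layers $\mathcal X_0=\{x_0\},\mathcal X_1,\dots,\mathcal X_H=\{x_H\}$, and the action set $\mathcal A$ has size $A\ge2$. An unknown kernel $P$ moves from each layer to the next. Before episode $k$, an adversary who knows all earlier episodes selects $\ell_k:\mathcal X\times\mathcal A\to[0,1]$. We write $\mathbb E_k$ for expectation given the earlier episodes and $\ell_k$.

The agent gives user $k$ a policy $\pi_k$, which may be randomized and may depend on her earlier steps. Let $V(\pi,\ell)$ be the expected total loss of an episode under $\pi$, and let $q^\pi(x,a)$ be the probability of visiting $(x,a)$. The regret against Markov policies is

$$\mathcal R_K=\sum_{k=1}^KV(\pi_k,\ell_k)-\min_\pi\sum_{k=1}^KV(\pi,\ell_k).$$

If a Markov policy $\bar\pi$ has loss-to-go functions $Q^{\bar\pi},V^{\bar\pi}$ under $\ell$, then telescoping along an episode gives, for every policy $\pi$,

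$$V(\pi,\ell)-V(\bar\pi,\ell)=\sum_{x,a}q^\pi(x,a)\big(Q^{\bar\pi}(x,a)-V^{\bar\pi}(x)\big).\tag{2.1}$$

### 2.2 LOCAL PRIVACY IN ADVERSARIAL MDPS

A user's *trajectory* consists of her states, actions and incurred losses. The agent sees only a randomized report of it.

**Definition 2.1 (LDP)** *A protocol is $\varepsilon$-LDP if the randomizer $\mathcal M_k$ of each user satisfies $\mathbb P[\mathcal M_k(S)\in\mathcal E]\le e^\varepsilon\,\mathbb P[\mathcal M_k(S')\in\mathcal E]$ for all trajectories $S,S'$ and events $\mathcal E$. The choice of $\mathcal M_k$ may depend on earlier reports and public coins.*

A *query* maps a trajectory to a nonnegative vector $F$ with $\|F\|_1\le1$. The agent announces one query per episode, and a Privatizer returns an estimate $\widetilde F$.

**Assumption 2.2 (Private queries)** *For a known $\sigma\ge0$, conditionally on the past, the query and the trajectory, every coordinate satisfies*

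$$\mathbb E\widetilde F_i=F_i,\qquad|\widetilde F_i|\le4(1+\sigma),\qquad\mathbb E\widetilde F_i^2\le48(F_i+\sigma^2).$$

## 3 THE PRIVATE-SCOUT ALGORITHM

The algorithm maintains a Markov *base policy* $\bar\pi_k$. Its normalized advantage under $\ell_k$ is

$$\mathrm{Adv}_k(x,a)=\big(Q^{\bar\pi_k}(x,a)-V^{\bar\pi_k}(x)\big)/H\in[-1,1],$$

so positive values mark bad actions. A user follows the scout to a random layer, tries one action there, and then follows $\bar\pi_k$.

The scout earns a bonus $b$ at poorly observed states and pays a toll $G$ that tracks $\frac12\sum_k\mathrm{Adv}_k$. Both only increase. To move slowly, the scout needs a softmax temperature comparable to the bonuses *plus* the tolls ahead of it, whereas its value measures only their difference. We therefore use several *levels*. Level $j$ discounts tolls by $c^j$ and takes its temperature from the value at level $j+1$.

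Fix $\delta\in(0,1)$ and a sufficiently large absolute constant $C_0$. Set

$$L=\lceil20\ln(XAK/\delta)\rceil,\quad\Lambda_h=5(H-h+1),\quad\Lambda=\Lambda_0,\quad c=\frac1{11\Lambda},\quad\rho=\frac c{2HL},$$

$$\gamma=c\rho L,\quad\kappa=\frac1{C_0H^4L^5},\quad\theta=\frac{\kappa^2}{C_0L},\quad M=4H\Big(K+\frac1\theta\Big).$$

We assume $K\ge XA/\kappa$, since otherwise Theorem 3.1 follows from $\mathcal R_K\le HK$. Let $J$ be the largest integer with $c^{-2J}\le\kappa K/(XA)$. Then $0\le J<L$.

### 3.1 THE SCOUT

A *node* is a pair $n=(x,j)$ with $x\ne x_H$ and $0\le j\le J$. Write $n^+=(x,j+1)$, and let $o=(x_0,0)$ be the root. The *options* at a node are the actions and a symbol $\bot$, which means "leave the scout". For a function $\phi$ of state and level, put $P\phi(n,a)=\sum_{x'}P(x'|x,a)\phi(x',j)$ and $P\phi(n,\bot)=0$.

Before episode $k$, the agent fixes bits $f_k(n)$, $g_k(x,a)$ and $u_k^\pm(n,a)$ by the rules of Section 3.3. The bits $g$ and $u^\pm$ are zero for $a=\bot$. Define

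$$b_k(n)=\frac1\theta+\sum_{i<k}f_i(n),\qquad G_k(x,a)=\frac12\sum_{i<k}g_i(x,a),\qquad s_k(n,a)=\Lambda b_k(n)+c^jG_k(x,a).$$

The *probing distribution* is $\beta_k(a|n)=\Lambda b_k(n)/(2As_k(n,a))$ for $a\in\mathcal A$. The remaining mass, at least $1/2$, is on $\bot$. The charge for an option includes the cost of probing:

$$\chi_k(n,a)=\frac{c^j}2g_k(x,a)+\frac{c^j}{\Lambda L}\sum_{a'\in\mathcal A}\beta_k(a'|n)g_k(x,a').$$

For $x\in\mathcal X_h$, each option has a score that evolves as

$$W_{k+1}(n,a)=W_k(n,a)+4f_k(n)-\chi_k(n,a)+\Lambda_{h+1}\big(u_k^+(n,a)-u_k^-(n,a)\big).\tag{3.1}$$

Values are computed from the top level down. Put $U_k(x,J+1)=M$ for $x\ne x_H$, put $U_k(x_H,j)=0$, and let

$$U_k(n)=\max_\mu\Big\{\sum_a\mu(a)W_k(n,a)+\rho\big(1+\mathrm{Ent}(\mu)\big)U_k(n^+)\Big\},\tag{3.2}$$

where $\mu$ ranges over distributions on options and $\mathrm{Ent}$ is Shannon entropy. The maximizer $\mu_k(\cdot|n)$ is the softmax of the scores at temperature $\rho U_k(n^+)$. Put $m_k(n)=\rho(1+\mathrm{Ent}(\mu_k(\cdot|n)))$.

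Initially $W_1=4/\theta+PU_1$. This needs no knowledge of $P$, because $U_1$ depends only on the layer and level. Note that $\Delta U_k=U_{k+1}-U_k$ is known before episode $k$.

A *route* $\omega$ is a path from $o$ to a node, made of two kinds of steps:

- an action step $(x,j)\xrightarrow{a}(x',j)$, of weight $\mu_k(a|x,j)P(x'|x,a)$;
- a climb $n\to n^+$, of weight $m_k(n)$.

Let $\nu_k(\omega)$ be the product of the weights. If $\omega$ ends at $n$, put $\nu_k(\omega,a)=\nu_k(\omega)\mu_k(a|n)$. Summing over routes that end at $n$ defines $\nu_k(n)$ and $\nu_k(n,a)$.

### 3.2 ONE EPISODE

The agent publicly draws a uniform layer $h_*\in\{0,\dots,H-1\}$. Independently, it draws levels $0=j_{-1}\le j_0\le\dots\le j_{H-1}$, whose increments are independent and equal $i$ with probability $(1-\gamma)\gamma^i$. Let $j_*=j_{h_*}$. If $j_*\le J$, it also draws $\alpha(x)\sim\beta_k(\cdot|x,j_*)$ for each $x\in\mathcal X_{h_*}$.

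The user starts with the scout. Once she *leaves*, she follows $\bar\pi_k$ from her current state onward. Until then, at $x\in\mathcal X_h$ she acts as follows.

1. If $h>h_*$ or $j_h>J$, she leaves.
2. For $j=j_{h-1},\dots,j_h-1$, she climbs from $(x,j)$ with probability $m_k(x,j)/(\rho L)$. She leaves if a climb fails.
3. If $h<h_*$, she takes an option drawn from $\mu_k(\cdot|x,j_h)$. If $h=h_*$, she takes $\alpha(x)$, and we say that she *probes* $x$.

The agent tosses the coins for these steps in advance, separately for each state.

Each node divides time into *epochs*, defined in Section 3.3. If the current epoch of $n=(x,i)$ began at episode $k_0$, put

$$\underline\nu_k^n(\omega)=\min_{k_0\le k'\le k}\nu_{k'}(\omega),\qquad w_k(n)=\sum_{j=i}^J\ \sum_{\omega\text{ ending at }(x,j)}\underline\nu_k^n(\omega).$$

The weight $w_k(n)$ is unknown, but it is *nonincreasing within each epoch*.

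The query has four coordinates per node, labeled $\circ\in\{0,\ell,+,-\}$. Suppose the user probes $x$ after route $\omega$ and then moves to $x'$. For $n=(x,i)$ with $i\le j_*$, set

$$F(n,\cdot)=\frac{\underline\nu_k^n(\omega)}{4L\,\nu_k(\omega)}\left(1,\ \ \frac1H\sum_{h\ge h_*}\ell_k(x_h,a_h),\ \ \frac{(\Delta U_k(x',i))_+}{\Lambda_{h_*+1}},\ \ \frac{(\Delta U_k(x',i))_-}{\Lambda_{h_*+1}}\right).$$

Here $(\cdot)_\pm$ are the positive and negative parts. All other coordinates are zero, and $F=0$ if she does not probe. She can compute the ratio because $P$ cancels. Lemma A.1 gives $\|F\|_1\le1$.

With $p(h,j)=(1-\gamma)^{h+1}c^j/H$, the agent forms, for every node $n=(x,i)$,

$$y_k^\circ(n)=\frac{4L\,\mathbb I\{x\in\mathcal X_{h_*},\ i\le j_*\le J\}}{p(h_*,j_*)}\widetilde F(n,\circ),\qquad y_k^\circ(n,a)=\frac{\mathbb I\{\alpha(x)=a\}}{\beta_k(a|x,j_*)}\,y_k^\circ(n).$$

Both are zero when the first indicator vanishes. For $n=(x,0)$, put $\widehat{\mathrm{Adv}}_k(x,a)=y_k^\ell(n,a)-y_k^\ell(n,\bot)$.

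### 3.3 UPDATES

**Step sizes.** For $a\in\mathcal A$, let

$$\zeta_k(n,a)=\big(3+2A\,\mathbb I\{\alpha(x)=a\}\big)\max_\circ|y_k^\circ(n)|.$$

This is at most $R=128(1+\sigma)AHLc^{-J}$. In an epoch of $n$ that begins at $k_0$, write $\bar b=b_{k_0}(n)$ and set

$$E_k(n)=2\Big(R^2+\max_{a\in\mathcal A}\sum_{k_0\le i<k}\zeta_i(n,a)^2\Big)^{1/2},\qquad\eta_k(n,a)=\frac{\Lambda\bar b}{E_k(n)s_k(n,a)}.$$

**Epochs.** The first epoch begins at episode 1. An epoch runs in windows of $d=\lceil\theta\bar b\rceil$ episodes. A window *passes* if $\sum y_k^0(n)/E_k(n)\ge4L$ over that window. The first failed window is followed by a *ramp* of $\lceil\kappa\bar b\rceil$ episodes, after which a new epoch begins.

Set $f_k(x,j)=1$ if some node $(x,i)$ with $i\le j$ is in a ramp. Otherwise $f_k(x,j)=0$, and episode $k$ is *free* for $(x,j)$. Thus $f$, $b$ and $\beta(a|\cdot)$, for $a\in\mathcal A$, are nondecreasing in the level.

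**Trackers.** The remaining bits come from trackers. Each node has two per action, and each level-0 node has a third.

| Node $n$ | Output $v_k$ | Input $\widehat v_k$ | Target $v_k^*$ |
|---|---|---|---|
| $(x,j)$, $x\in\mathcal X_h$ | $u_k^\pm(n,a)$ | $y_k^\pm(n,a)$ | $P[(\Delta U_k)_\pm](n,a)/\Lambda_{h+1}$ |
| $(x,0)$ | $g_k(x,a)$ | $\widehat{\mathrm{Adv}}_k(x,a)$ | $\mathrm{Adv}_k(x,a)$ |

A tracker stores a number $Z$, reset to zero when an epoch of $n$ begins. In a free episode it outputs $v_k=\mathbb I\{Z>0\}$ and then adds $\eta_k(n,a)(\widehat v_k-v_ky_k^0(n))$ to $Z$. In other episodes $Z$ is unchanged, and the outputs are $u^+=1$, $u^-=0$ and $g=0$.

**Base policy.** With $n=(x,0)$ and $z_1(x,a)=1$, let

$$\bar\pi_k(a|x)\propto\eta_k(n,a)z_k(x,a),\qquad z_{k+1}(x,a)=z_k(x,a)\big(1-\eta_k(n,a)\widehat{\mathrm{Adv}}_k(x,a)\big)+1.\tag{3.3}$$

The following bound holds for any Privatizer satisfying our assumption.

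**Theorem 3.1** *Let $\Upsilon=\sqrt{XAK(1+X\sigma^2)}$. Under Assumption 2.2, with probability at least $1-\delta$, Private-Scout satisfies*

$$\mathcal R_K=\mathcal O\big(H^9L^{14}\,\Upsilon\big).$$

**Proof outline** Appendix B defines three quantities. COST is the total charge paid by the scout, RAMP is the bonus it collects during ramps, and MOVE is the total variation of its route weights, weighted by $s$. Let

$$\Phi=U_1(o)+3\,\mathrm{RAMP}+\kappa\,\mathrm{MOVE}.$$

Monotonicity of $w_k$ makes the trackers accurate, which gives $\mathrm{COST}\le\Phi$ and $\mathcal R_K=\mathcal O(HL\Phi)$. The levels give $\mathrm{MOVE}=\mathcal O(H^4L^4\Phi)$. A ramp begins only when $w_k$ is small, so any large flow during a ramp is due to movement within that epoch. This gives $\mathrm{RAMP}\le\mathcal O(H^8L^{13}\Upsilon)+2\kappa L\,\mathrm{MOVE}$. The choice of $\kappa$ lets us solve these inequalities for $\Phi$. ■

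## 4 PRIVACY AND REGRET GUARANTEES

### 4.1 ACHIEVING LDP USING LOCAL HASHING

We use the local hashing mechanism of Wang et al. [2017], with $B=\lceil e^\varepsilon\rceil$ buckets.

(1) The agent publishes independent uniform labels $\varphi(i)\in\{1,\dots,B\}$ for all query coordinates and one dummy index.

(2) The user picks coordinate $i$ with probability $F_i$, and the dummy index otherwise. She reports its label with probability $p_\varepsilon=e^\varepsilon/(e^\varepsilon+B-1)$, and each other label with probability $p_\varepsilon e^{-\varepsilon}$.

(3) On report $Y$, the agent sets $\widetilde F_i=(\mathbb I\{\varphi(i)=Y\}-1/B)/(p_\varepsilon-1/B)$.

**Lemma 4.1** *This Privatizer is $\varepsilon$-LDP and satisfies Assumption 2.2 with $\sigma=\sigma_\varepsilon=e^{\varepsilon/2}/(e^\varepsilon-1)$.*

Together with Theorem 3.1, it gives the main result.

**Theorem 4.2 (Regret under LDP)** *For every $\varepsilon>0$, Private-Scout with local hashing is $\varepsilon$-LDP. Under bandit feedback and against any adaptive adversary, with probability at least $1-\delta$,*

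$$\mathcal R_K=\mathcal O\Big(H^9\big(\sqrt{XAK}+\sigma_\varepsilon X\sqrt{AK}\big)\ln^{14}\frac{XAK}\delta\Big).$$

*In particular, for $\varepsilon\le1$, taking $\delta=1/(2K)$ gives $\mathbb E[\mathcal R_K]=\widetilde{\mathcal O}(H^9X\sqrt{AK}/\varepsilon)$.*

### 4.2 OPTIMALITY

The rate and construction below are due to Richard [2026]. Appendix C verifies them for layered MDPs and our class of protocols.

**Proposition 4.3** *Let $H\ge3$ and $X\ge4H$. For every $\varepsilon$-LDP protocol there is an MDP with one fixed, known loss function on which*

$$\mathbb E[\mathcal R_K]=\Omega\Big(H\min\big\{K,\ \sqrt{XAK}+\sigma_\varepsilon X\sqrt{AK}\big\}\Big).$$

**Remark 4.4** *Since $\mathcal R_K\le HK$ always holds, the two bounds agree for all $K$ and $\varepsilon$, up to $H^8$ and logarithms. The same rate therefore governs stochastic, oblivious and adaptive losses, under both full-information and bandit feedback.*

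**Remark 4.5** *For fixed $H$ and large $K$, local privacy multiplies the minimax regret by $\widetilde\Theta(1+\sigma_\varepsilon\sqrt X)$. This factor is about $\sqrt X/\varepsilon$ for small $\varepsilon$, and it becomes constant once $\varepsilon\ge\ln X$.*

### 4.3 FURTHER DISCUSSIONS

Our protocol uses two freedoms that the algorithms of Bai et al. [2024] do not. First, the query depends on earlier reports. Second, a user's policy switches once, from a deterministic Markov rule to $\bar\pi_k$, at a point that can depend on her path. Neither weakens her privacy, and Proposition 4.3 allows both. We do not claim the same upper bound for a fixed randomizer or for purely Markov policies.

The computation is polynomial. The agent evaluates (3.1)–(3.3) in closed form and never enumerates routes. The user evaluates likelihood ratios only along her own route.

## 5 CONCLUSION AND FUTURE WORK

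We determined how the minimax regret of locally private adversarial MDPs depends on the numbers of states, actions and episodes and on the privacy budget. The method replaces occupancy estimates by interval regret and a slowly moving exploration policy.

The factor $H^9$ is unlikely to be tight, and it makes earlier bounds preferable when $H$ is large relative to $X$. Finding the correct power of $H$, and deciding whether Markov policies suffice, remain open.

---

# Supplementary Material

## A OMITTED DETAILS FOR THE ALGORITHM

Episode $k$ proceeds in this order.

1. From past reports, compute the bits, the step sizes, $\bar\pi_k$, $W_{k+1}$ and $U_{k+1}$.
2. Draw the public coins, send the policy and query, and receive the report.
3. Update the trackers, the weights $z$ and the epochs.

Everything in step 1 is fixed under $\mathbb E_k$.

**Notation.** Let $T=K+1$. Extend $b,G,s,W$ to real times $t\in[1,T]$ by linear interpolation, and define $U,\mu,m,\beta,\nu$ at real times by the same formulas. The quantities $f,g,u^\pm,\chi,\mathrm{Adv}$ are constant on $[k,k+1)$. A dot denotes a time derivative, and integrals without limits are over $[1,T]$. Unless stated otherwise, $n=(x,j)$ and $x\in\mathcal X_h$.

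**Lemma A.1** *The following hold deterministically.*

1. *$\ln(s_T/s_1)\le L/4$ and $c^jG_t\le\int_1^t\chi\le c^jG_t+b_t$.*
2. *$W(n,\bot)>0$, $U(n)\ge\rho U(n^+)>0$ and $\rho\le m(n)\le\rho L$. The sum of $\nu(n)$ over the nodes of a layer is at most 2.*
3. *$\dot U(n)=\sum_a\mu(a|n)\dot W(n,a)+m(n)\dot U(n^+)$. Moreover, $|\dot W(n,a)|\le\Lambda_h-1$ and $|\dot U(n)|\le\Lambda_h$.*
4. *$U_1(o)\le3(4H/\theta+Mc^{J+1})$.*

**Proof** (1) Each increment of $s$ is at most $s_1$, so $s_T/s_1\le1+K$. Also

$$c^jg_k/s_k\le2(s_{k+1}-s_k)/s_k\le4\ln(s_{k+1}/s_k).$$

The second term of $\chi_k$ equals $\frac{b_k}{2AL}\sum_{a'}c^jg_k(x,a')/s_k(n,a')$. Its integral up to $t$ is therefore at most $b_t$.

(2) By (1), $W_t(n,\bot)\ge3b_t$. Choosing $\bot$ in (3.2) gives the bound on $U$, by downward induction on $j$. The bound on $m$ uses $1+\ln(A+1)\le L$. Climbs multiply the mass entering a layer by at most $(1-\rho L)^{-1}$, and $(1-\rho L)^{-H}\le2$.

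(3) The identity is the envelope formula for (3.2). Since $0\le\chi\le1$, (3.1) gives $|\dot W|\le\Lambda_{h+1}+4=\Lambda_h-1$. Downward induction on $j$ gives $|\dot U|\le\Lambda_h-1+\rho L\Lambda_h\le\Lambda_h$.

(4) Put $B_h(j)=(1+1/H)^{H-h}\big(4(H-h)/\theta+Mc^{J+1-j}\big)$. This dominates $U_1$ at $h=H$ and at $j=J+1$. Since $B_h(j+1)\le B_h(j)/c$, backward induction gives

$$U_1(n)\le\frac4\theta+B_{h+1}(j)+\rho LB_h(j+1)\le\Big(\frac H{H+1}+\frac1{2H}\Big)B_h(j)\le B_h(j).\qquad■$$

**Lemma A.2** *For every node, $\mathbb E_ky_k^0(n)=w_k(n)$. For every tracker at that node, $\mathbb E_k\widehat v_k=w_k(n)v_k^*$.*

**Proof** Let $\omega$ end at $(x,j)$ in layer $h$. It prescribes $j_0,\dots,j_h$, and these values have probability $(1-\gamma)^{h+1}\gamma^j$. Given them and $h_*\ge h$, the user follows $\omega$ with probability $\nu_k(\omega)/(\rho L)^j$. Thus

$$\mathbb P_k[\text{she follows }\omega\text{ and }j_h=j\mid h_*]=(1-\gamma)^{h+1}c^j\nu_k(\omega)\qquad(h_*\ge h).\tag{A.1}$$

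In particular, she probes after $\omega$ with option $a$ with probability $p(h,j)\nu_k(\omega)\beta_k(a|x,j)$. The denominators in $F$ and $y$ cancel these factors and leave $\underline\nu_k^n(\omega)$.

She follows $\bar\pi_k$ afterwards, so her expected remaining loss is $Q^{\bar\pi_k}(x,a)$, or $V^{\bar\pi_k}(x)$ if $a=\bot$. For $a\in\mathcal A$, her next state has law $P(\cdot|x,a)$. Sum over routes and use the unbiasedness of $\widetilde F$. ■

## B OMITTED DETAILS FOR THE ANALYSIS

### B.1 CONCENTRATION

**Lemma B.1** *With probability at least $1-\delta$, statements (a) and (b) hold for every node $n$, action $a$ and interval $I$ within an epoch of $n$, and (c) holds as well.*

*(a) If $Y_k$ is $y_k^0(n)/E_k(n)$, the increment of a tracker, or (at level 0) $\eta_k\widehat{\mathrm{Adv}}_k$, then $|\sum_{k\in I}(Y_k-\mathbb E_kY_k)|\le2L$.*

*(b) If $n=(x,0)$, then $\sum_{k\in I}\eta_k(n,a)w_k(n)\mathrm{Adv}_k(x,a)\ge-4L$.*

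*(c) Let $\bar E$ denote the last value of $E_k(n)$ in an epoch. Summed over all nodes and epochs, $\sum\bar E=\mathcal O(HL^{7/2}\kappa^{-1/2}\Upsilon)$.*

**Proof** (a) We have $\eta_k\le1/E_k$ and $\beta_k(\bot|\cdot)\ge1/2$. When $j_*$ is at least the level of $n$, we also have $\eta_k(n,a)/\beta_k(a|x,j_*)\le2A/E_k$. Hence $|Y_k|\le\zeta_k(n,a)/E_k(n)\le1/2$ in all cases. The inequality $v\le2\ln(1+v)$ on $[0,1]$ and the definition of $E_k$ give $\sum_IY_k^2\le\frac12\ln(1+K)\le L$.

Since $e^{Y-Y^2}\le1+Y$ for $|Y|\le1/2$, we have $\mathbb E_ke^{Y_k-Y_k^2-\mathbb E_kY_k}\le1$. On any fixed interval, Markov's inequality therefore gives

$$\sum(Y_k-\mathbb E_kY_k)\le\sum Y_k^2+L$$

except with probability $e^{-L}$. Apply this to $\pm Y_k$ and to all intervals.

(b) By (3.3) and Lemma A.2, $\sum_az_k\eta_k\mathbb E_k\widehat{\mathrm{Adv}}_k$ is proportional to $\sum_a\bar\pi_k(a|x)\mathrm{Adv}_k(x,a)=0$. Hence $\mathbb E\sum_az_k(x,a)=Ak$. Also $z_k\ge1$, so $z_k(x,a)\le e^L$ except with probability $Ake^{-L}$.

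Take $Y_k=\eta_k\widehat{\mathrm{Adv}}_k$. The value of $z$ just after $I$ is at least $\prod_I(1-Y_k)\ge\exp(-\sum_IY_k-L)$. Thus $\sum_IY_k\ge-2L$, and (a) gives the claim.

(c) A completed epoch multiplies $b(n)$ by at least $1+\kappa$. By Lemma A.1(1),

$$\text{each node has at most }L/\kappa\text{ epochs.}\tag{B.1}$$

So there are at most $N=XL^2/\kappa$ epochs in total.

Given $h_*$ and the levels, $\alpha(x)$ is independent of the event that $x\in\mathcal X_{h_*}$ is visited. It equals a given action with probability at most $1/(2A)$. Assumption 2.2 therefore gives, for an absolute constant $C$,

$$\mathbb E_k\zeta_k(n,a)^2\le\vartheta_k(x):=CAH^2L^2\,\mathbb E_k\big[c^{-2j_*}(\mathbb I\{x_{h_*}=x\}+\sigma^2)\big].$$

As $\gamma/c^2=1/(2H)$, we have $\mathbb Ec^{-2j_*}\le(1-\frac1{2H})^{-H}\le2$. Hence $\sum_x\vartheta_k(x)=\mathcal O(AH^2L^2(1+X\sigma^2))$.

For $Y\in[0,1]$ we have $\mathbb Ee^Y\le e^{2\mathbb EY}$. So on any fixed interval, $\sum\zeta_k^2\le2\sum\vartheta_k(x)+LR^2$ except with probability $e^{-L}$. Using the definition of $J$,

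$$\sum\bar E^2=\mathcal O\Big(NLR^2+L\sum_{k,x}\vartheta_k(x)\Big)=\mathcal O\big(H^2L^5AK(1+X\sigma^2)\big).$$

Cauchy–Schwarz gives (c). The total failure probability is at most $15XA^2K^2Le^{-L}\le\delta$. ■

The rest of Appendix B is deterministic on this event.

### B.2 ACCURACY OF THE TRACKERS

**Lemma B.2** *Let $C_0\ge76$. For each tracker at $(n,a)$ and each interval $I$ of episodes with last element $k'$,*

$$\Big|\sum_{k\in I\text{ free for }n}(v_k-v_k^*)\Big|\le\frac{\kappa\,s_{k'}(n,a)}{4\Lambda}.$$

**Proof** Fix an epoch. In a free episode, $Z$ has drift $\eta_kw_k(v_k^*-v_k)$.

While $Z>0$, the drift is nonpositive. A positive excursion starts at height at most $1/2$, so Lemma B.1(a) gives $Z\le2L+1/2$.

While $Z\le0$, the output in free episodes is zero. The drift is then nonnegative for $u^\pm$. For $g$, it sums to at least $-4L$ by Lemma B.1(b), because the free episodes of a level-0 epoch form an interval. Hence $Z\ge-6L-1/2$.

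It follows that on every interval within the epoch,

$$\Big|\sum_{k\text{ free}}\eta_kw_k(v_k^*-v_k)\Big|\le11L.\tag{B.2}$$

Call an episode *safe* if it precedes the last passed window of its epoch. Over that window, $\sum w_k/E_k\ge2L$. Since $w_k/E_k$ is nonincreasing and $d\le2\theta\bar b$, every safe episode satisfies

$$\eta_kw_k\ge\frac{2L}d\cdot\frac{\Lambda\bar b}{s_k}\ge\frac{L\Lambda}{\theta s_k}.$$

On safe episodes, $1/(\eta_kw_k)$ is positive and nondecreasing. Summation by parts in (B.2) therefore bounds the absolute unweighted sum over the safe free episodes of $I$ by $11\theta s_{k'}/\Lambda$.

An epoch meeting $I$ has at most $2d\le4\theta s_{k'}/\Lambda$ other free episodes, and each contributes at most 2. By (B.1), the total is at most $19L\theta s_{k'}/(\kappa\Lambda)=19\kappa s_{k'}/(C_0\Lambda)$. ■

Define the *residual* $r_t(n,a)=W_t(n,a)-PU_t(n,a)$.

**Lemma B.3** *For every node, option and $t_1\le t_2$, each of*

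$$\psi_1=\dot r+\chi-3\Lambda f,\qquad\psi_2=|\dot W|-P|\dot U|-\chi-3\Lambda f,\qquad\psi_3=c^j(\mathrm{Adv}-g)-f\quad(a\ne\bot)$$

*has integral at most $\kappa s_{t_2}(n,a)$ over $[t_1,t_2]$. Moreover, at all times,*

$$2b-\tfrac32c^jG\le r\le3\Lambda b-\tfrac12c^jG.\tag{B.3}$$

**Proof** By (3.1), $\dot r=4f-\chi+\xi$, where $\xi=\Lambda_{h+1}(u^+-u^-)-P\dot U$. Split $[t_1,t_2]$ into whole episodes and at most two fractional ones. Their contributions to $\int\xi$ are as follows.

- The fractional episodes give at most $4\Lambda\le\kappa s_{t_2}/2$ in absolute value.
- The whole free episodes give at most $\kappa s_{t_2}/2$ in absolute value, by Lemma B.2 for $u^+$ and $u^-$.
- Each remaining episode gives a value in $[0,2\Lambda]$.

Therefore

$$-\kappa s_{t_2}\le\int_{t_1}^{t_2}\xi\le\kappa s_{t_2}+2\Lambda\int_{t_1}^{t_2}f.\tag{B.4}$$

Since $\Lambda\ge10$, this proves the claim for $\psi_1$.

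The upper bound in (B.4) also holds for $\Lambda_{h+1}(u^++u^-)-P|\dot U|$, because $\int_k^{k+1}|\dot U|\ge(\Delta U_k)_++(\Delta U_k)_-$. This proves the claim for $\psi_2$.

For $\psi_3$, use the same splitting with the tracker $g$ and the inequality $c^js((x,0),a)\le s(n,a)$. In an episode that is not free for $(x,0)$, we have $f(n)=1$ and so $\psi_3\le0$.

Finally, $r_t=4b_t-\int_1^t\chi+\int_1^t\xi$. As $\kappa\le1/\Lambda$, we have $\kappa s\le b+\frac12c^jG$. Now (B.3) follows from (B.4) and Lemma A.1(1). ■

For a nonnegative Lipschitz function $\phi$ and a positive nondecreasing function $s$, put

$$\|\phi\|_s=\phi_Ts_T+\int s|\dot\phi|.$$

Note that $\phi_ts_t\le\|\phi\|_s$ for all $t$.

**Lemma B.4** *If $\psi$ is bounded and $\int_{t_1}^{t_2}\psi\le\kappa s_{t_2}$ for all $t_1\le t_2$, then $\int\phi\psi\le\kappa\|\phi\|_s$.*

**Proof** The Lipschitz function $\Psi_t=\max_{t_1\le t}\int_{t_1}^t\psi$ satisfies $\Psi_1=0$, $0\le\Psi\le\kappa s$ and $\dot\Psi\ge\psi$ almost everywhere. Hence $\int\phi\psi\le\phi_T\Psi_T-\int\Psi\dot\phi\le\kappa\|\phi\|_s$. ■

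### B.3 BOUNDING COST

Let $n(\omega)$ be the end of route $\omega$. Define

$$\mathrm{COST}=\int\sum_{n,a}\nu(n,a)\chi(n,a),\qquad\mathrm{RAMP}=\Lambda\int\sum_n\nu(n)f(n),$$

$$\mathrm{MOVE}=\sum_{\omega,a}\|\nu(\omega,a)\|_{s(n(\omega),a)},\qquad\Phi=U_1(o)+3\,\mathrm{RAMP}+\kappa\,\mathrm{MOVE}.$$

The sums include $a=\bot$, and $1\le\Phi<\infty$. Since $\nu(\omega)=\sum_a\nu(\omega,a)$ and $s\ge\Lambda b$,

$$\sum_\omega\|\nu(\omega)\|_{\Lambda b(n(\omega))}\le\mathrm{MOVE}.\tag{B.5}$$

Also define $D(x,J+1)=0$ and $D(n)=\sum_a\mu(a|n)|\dot W(n,a)|+m(n)D(n^+)$. Lemma A.1(3) gives $|\dot U|\le D$.

**Lemma B.5** *We have $U_T(o)+\mathrm{COST}\le\Phi$ and $\int\sum_n\nu(n)D(n)\le2HL\Phi$.*

**Proof** Unrolling Lemma A.1(3) with $\dot W=\dot r+P\dot U$ gives $\dot U(o)=\sum_{\omega,a}\nu(\omega,a)\dot r(n(\omega),a)$. Apply Lemma B.4 to $\psi_1$ with $\phi=\nu(\omega,a)$, and sum. This is the first claim.

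Let $\mathcal F_h=\int\sum\nu(n,a)|\dot W(n,a)|$, where the sum is over layer $h$, and let $\mathcal F_H=0$. Unrolling $D$ through the climbs in layer $h+1$ shows that

$$\int\sum_{n\text{ in layer }h,\,a}\nu(n,a)\,P|\dot U|(n,a)\le\mathcal F_{h+1}.$$

Lemma B.4 for $\psi_2$ now bounds $\mathcal F_h-\mathcal F_{h+1}$ by the contribution of layer $h$ to $\mathrm{COST}+3\,\mathrm{RAMP}+\kappa\,\mathrm{MOVE}$. Hence $\mathcal F_h\le2\Phi$ for every $h$.

Since $\nu(n)m(n)\le\nu(n^+)$ below level $J$,

$$\nu(x,j)D(x,j)\le\sum_{j'\ge j}\sum_a\nu((x,j'),a)\,|\dot W((x,j'),a)|.$$

Summing over at most $L$ levels and $H$ layers gives the second claim. ■

### B.4 BOUNDING MOVE

Let $\Gamma$ be the total of $s$ that lies ahead of a node:

$$\Gamma(n,a)=s(n,a)+P\Gamma(n,a),\qquad\Gamma(n)=\sum_a\mu(a|n)\Gamma(n,a)+m(n)\Gamma(n^+),$$

with $\Gamma=0$ at $x_H$ and at level $J+1$. The next lemma is the reason for having levels.

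**Lemma B.6** *At all times, $\Gamma(n,a)+4W(n,a)$ and $\Gamma(n)+4U(n)$ are both at most $7\Lambda U(n^+)$.*

**Proof** Call these quantities $\Xi(n,a)$ and $\Xi(n)$. They satisfy

$$\Xi(n,a)=s+4r+P\Xi,\qquad\Xi(n)=\sum_a\mu(a|n)\Xi(n,a)+m(n)\Xi(n^+),$$

with $\Xi=0$ at $x_H$ and $\Xi=4M$ at level $J+1$. By (B.3), $s+4r\le13\Lambda b-c^jG$.

At level $J$, both quantities are therefore at most $H\big(13\Lambda(K+1/\theta)+4\rho LM\big)\le7\Lambda M$.

For $j<J$, (B.3) and the choice of $c$ give

$$7\Lambda r(n^+,a)\ge14\Lambda b(n^+)-\tfrac{21}2\Lambda c^{j+1}G\ge s(n,a)+4r(n,a).$$

Use downward induction on the level and backward induction on the layer. First,

$$\Xi(n,a)\le7\Lambda(r+PU)(n^+,a)=7\Lambda W(n^+,a)\le7\Lambda U(n^+).$$

Then

$$\Xi(n)\le7\Lambda\Big(\sum_a\mu(a|n)W(n^+,a)+m(n)U(x,j+2)\Big)\le7\Lambda U(n^+).$$

The last step evaluates the maximum (3.2) at $n^+$ with the distribution $\mu(\cdot|n)$. ■

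**Lemma B.7** *$\mathrm{MOVE}\le C_1H^4L^4\Phi$, where the absolute constant $C_1$ does not depend on $C_0$.*

**Proof** The terminal terms in MOVE sum to $\Gamma_T(o)$. By Lemmas B.6, A.1(2) and B.5, this is at most $7\Lambda\Phi/\rho$.

For the integral terms, the product rule gives

$$\sum_{\omega,a}s\,|\dot\nu(\omega,a)|\le\sum_n\nu(n)\Theta(n),\qquad\Theta(n)=\sum_a|\dot\mu(a|n)|\,\Gamma(n,a)+|\dot m(n)|\,\Gamma(n^+).$$

Fix $n$, and write $\tau=\rho U(n^+)$, $\mu_a=\mu(a|n)$, $W_a=W(n,a)$ and $\lambda_a=\ln(1/\mu_a)$. Since $W_\bot>0$, the softmax normalizer is at least 1, so $-W_a\le\tau\lambda_a$. Lemmas B.6 and A.1(2) give

$$\Gamma(n,a)\le7\Lambda\tau/\rho+4\tau\lambda_a,\qquad\Gamma(n^+)\le7\Lambda\tau/\rho^2.$$

Also $\dot m=\rho\sum_a\dot\mu_a\lambda_a$. Hence

$$\Theta(n)\le\frac{7\Lambda}\rho\sum_a\tau|\dot\mu_a|(1+2\lambda_a).$$

Differentiating the softmax gives $\tau\dot\mu_a=\mu_a(d_a-\sum_{a'}\mu_{a'}d_{a'})$, where $d_a=\dot W_a+\lambda_a\dot\tau$. Using $1+\mathrm{Ent}(\mu)\le L$,

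$$\sum_a\tau|\dot\mu_a|(1+2\lambda_a)\le\sum_a\mu_a(2L+2\lambda_a)\big(|\dot W_a|+\lambda_a|\dot\tau|\big).$$

Since $|\dot\tau|\le m(n)D(n^+)$, the options with $\lambda_a\le L$ contribute at most $4L^2D(n)$. Each other option contributes at most $8\Lambda\lambda_a^2e^{-\lambda_a}\le8\Lambda L^2e^{-L}$. Thus

$$\Theta(n)\le\frac{28\Lambda L^2}\rho\big(D(n)+4A\Lambda e^{-L}\big).$$

Integrate, using Lemma B.5, $\sum_n\nu(n)\le2H$ and $8HKA\Lambda e^{-L}\le1$. We obtain

$$\mathrm{MOVE}\le\frac{7\Lambda}\rho\Phi+\frac{28\Lambda L^2}\rho(2HL\Phi+1).$$

Finally, $\Lambda/\rho=22\Lambda^2HL=\mathcal O(H^3L)$. ■

### B.5 BOUNDING RAMP

Fix $C_0=\max\{76,14C_1\}$.

**Lemma B.8** *$\mathrm{RAMP}\le\mathcal O(H^8L^{13}\Upsilon)+2\kappa L\,\mathrm{MOVE}$. Consequently, $\Phi=\mathcal O(H^8L^{13}\Upsilon)$.*

**Proof** Consider a ramp of $n=(x,i)$. It sets $f=1$ at the nodes $(x,j)$ with $j\ge i$. Over the failed window before it, $\sum w_k/E_k\le6L$ by Lemma B.1(a). Monotonicity gives $w_k(n)\le6L\bar E/(\theta\bar b)$ throughout the ramp.

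A route weight exceeds its running minimum by at most its total variation. So at each time $t$ of the ramp,

$$\sum_{j\ge i}\nu_t(x,j)\le\frac{6L\bar E}{\theta\bar b}+\sum_\omega\int_{\text{epoch}}|\dot\nu(\omega)|,$$

where $\omega$ ranges over routes ending at these nodes.

The ramp lasts at most $2\kappa\bar b$ episodes, and $\bar b\le b(n(\omega))$ during the epoch. Its contribution to RAMP is thus at most

$$\frac{12\Lambda L\kappa}\theta\bar E+2\kappa\sum_\omega\int_{\text{epoch}}\Lambda b(n(\omega))\,|\dot\nu(\omega)|.$$

Sum over nodes and epochs. Each route is counted for at most $L$ values of $i$. By (B.5) and Lemma B.1(c),

$$\mathrm{RAMP}\le\mathcal O\big(H^2L^{11/2}\kappa^{-3/2}\Upsilon\big)+2\kappa L\,\mathrm{MOVE},$$

which is the first claim.

By Lemma A.1(4), the maximality of $J$ and $K\ge1/\kappa$,

$$U_1(o)=\mathcal O\big(H/\theta+H\sqrt{XAK/\kappa}\big)=\mathcal O\big(HL\kappa^{-3/2}\Upsilon\big).$$

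Hence $\Phi\le\mathcal O(H^8L^{13}\Upsilon)+7\kappa L\,\mathrm{MOVE}$. By Lemma B.7, the last term is at most $7C_1\Phi/C_0\le\Phi/2$. ■

### B.6 PROOF OF THEOREM 3.1

For any Markov policy $\pi$, (2.1) gives

$$\frac1H\sum_k\big(V(\pi_k,\ell_k)-V(\pi,\ell_k)\big)=\underbrace{\sum_k\langle q^{\pi_k},\mathrm{Adv}_k\rangle}_{\mathrm{EXPLORE}}+\underbrace{\sum_k\langle q^\pi,-\mathrm{Adv}_k\rangle}_{\mathrm{REG}}.$$

**Bounding REG.** Let $n=(x,0)$. At most $b_T(n)$ episodes are not free for $n$. Lemma B.2 and (B.3) give

$$-\sum_k\mathrm{Adv}_k(x,a)\le b_T-2G_T+\kappa s_T\le2b_T-\tfrac32G_T\le r_T(n,a)\le U_T(n)-PU_T(n,a).$$

Weighted by $q^\pi$, the right side telescopes to $U_T(o)$. Thus $\mathrm{REG}\le\Phi$, simultaneously for all $\pi$.

**Bounding EXPLORE.** Steps taken by $\bar\pi_k$ contribute zero. The other steps are indexed by a route $\omega$, ending at $n=(x,j)$, and an action $a$. By (A.1), their probabilities in episode $k$ are:

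- $c^j\nu_k(\omega,a)$ times a constant in $[0,1]$, for a scout step;
- $c^j\nu_k(\omega)\beta_k(a|n)$ times a constant in $[0,1/H]$, for a probe.

The constants do not depend on $k$. For any nonnegative Lipschitz $\phi$, Lemma B.4 for $\psi_3$ and the bound $\kappa s\ge1$ give

$$\sum_k\phi_kc^j\mathrm{Adv}_k\le\int\phi\,c^j\mathrm{Adv}+\int|\dot\phi|\le\int\phi\,(c^jg+f)+2\kappa\|\phi\|_s.\tag{B.6}$$

The right side is nonnegative. Taking $\phi=\nu(\omega,a)$ and summing, the scout steps contribute at most $2\,\mathrm{COST}+\mathrm{RAMP}+2\kappa\,\mathrm{MOVE}$.

For probes, take $\phi=\nu(\omega)\beta(a|n)$. Then

$$s|\dot\phi|\le\frac{\Lambda b}{2A}\Big(|\dot\nu(\omega)|+\nu(\omega)\Big(\frac{\dot b}b+\frac{\dot s}s\Big)\Big).$$

Use $\Lambda b\,\nu(\omega)\le\|\nu(\omega)\|_{\Lambda b}$ and Lemma A.1(1), which covers $b$ through the option $\bot$. This gives

$$\sum_{a\in\mathcal A}\|\nu(\omega)\beta(a|n)\|_{s(n,a)}\le L\|\nu(\omega)\|_{\Lambda b}.$$

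Also $\beta_t(a|n)\le2\beta_k(a|n)$ on $[k,k+1]$. By (B.5), (B.6) and the second term of $\chi$, the probes contribute at most

$$\frac1H\big(2\Lambda L\,\mathrm{COST}+\mathrm{RAMP}+2\kappa L\,\mathrm{MOVE}\big).$$

Hence $\mathrm{EXPLORE}=\mathcal O(L\Phi)$. By Lemma B.8,

$$\mathcal R_K=\mathcal O(HL\Phi)=\mathcal O(H^9L^{14}\Upsilon).\qquad■$$

## C MISSING DETAILS FOR SECTION 4

**Proof of Lemma 4.1** For every trajectory and labeling, each report has probability in $[p_\varepsilon e^{-\varepsilon},p_\varepsilon]$. This proves privacy.

The event $\varphi(i)=Y$ has probability $p_\varepsilon$ if the user picked $i$, and $1/B$ otherwise. So $\widetilde F$ is unbiased. Since $B\ge2$ and $B-1\le e^\varepsilon$,

$$p_\varepsilon-\frac1B=\frac{(B-1)(e^\varepsilon-1)}{B(e^\varepsilon+B-1)}\ge\frac{1-e^{-\varepsilon}}4.$$

Thus $|\widetilde F_i|\le4/(1-e^{-\varepsilon})\le4(1+\sigma_\varepsilon)$, and

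$$\mathbb E\widetilde F_i^2\le\frac{16(F_i+e^{-\varepsilon})}{(1-e^{-\varepsilon})^2}\le16(1+\sigma_\varepsilon)^2F_i+16\sigma_\varepsilon^2\le48(F_i+\sigma_\varepsilon^2).\qquad■$$

**Proof of Proposition 4.3** From $x_0$, move uniformly to one of $S=X-2H+2\ge X/2$ states. Layers $2,\dots,H-1$ contain a good chain with loss 0 and a bad chain with loss 1. All other losses are zero.

Each $x\in\mathcal X_1$ has an independent, uniformly random special action $a_x$. It enters the good chain with probability $1/2+\Delta$, where $\Delta\le1/4$. Other actions do so with probability $1/2$.

Fix $x$, and compare this MDP with the one in which $x$ has no special action. Condition on past reports and public coins, and let $q$ be the probability that the user takes $a_x$ on reaching $x$. The relative entropy of the modified trajectory law with respect to the original is at most $3q\Delta^2/S$. The same bound holds for reports.

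For a second bound, let $Q_\pm$ be the report densities given $(x,a_x)$ and entry to the good or bad chain. Let $Q$ be the report density in the original MDP. The two report laws differ by $(q\Delta/S)(Q_+-Q_-)$. Privacy gives

$$|Q_+-Q_-|\le(1-e^{-\varepsilon})\max\{Q_+,Q_-\}\le(e^\varepsilon-1)Q.$$

Hence $\int(Q_+-Q_-)^2/Q\le2(e^\varepsilon-1)(1-e^{-\varepsilon})=2/\sigma_\varepsilon^2$. Relative entropy is at most the $\chi^2$-divergence. Combining the two bounds, each episode contributes relative entropy at most $3q\Delta^2/S'$, where $S'=S\max\{1,S\sigma_\varepsilon^2\}$.

In the modified MDP the transcript is independent of $a_x$, so $q$ has mean $1/A$. Take $\Delta=\frac15\min\{1,\sqrt{S'A/K}\}$. By the chain rule, the relative entropy between the transcript laws is at most $1/8$ on average over the special actions. By Pinsker's inequality, the mean of $q$ in the original MDP is then at most $1/A+1/4\le3/4$.

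This holds for every $x$ and every episode. The average regret is therefore at least $(H-2)K\Delta/4$, which is the stated bound. ■
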